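\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newcommand{\dCov}{\mathrm{dCov}}
\newcommand{\dCor}{\mathrm{dCor}}
\newcommand{\dVar}{\mathrm{dVar}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The exact recovery boundary for categorical distance correlation screening under general encodings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distance correlation screening under general encodings is known to identify the relevant categorical features when the numbers of categories are bounded and the signals and distance variances stay away from zero. We remove these restrictions and find the smallest signal that permits exact recovery, including its constant. The boundary is an explicit function of the eigenvalues determined by the encodings and the marginal distributions. Above it, a reweighted distance covariance with a data-driven cutoff succeeds. Below it, every procedure fails, even if the marginals are known. With $S$ features and $n$ observations, the critical squared distance correlation has order $(\log S)/n$ for tables of fixed size, and falls to order $\sqrt{\log S}/n$ for large balanced nominal tables. We also give a finite-sample guarantee for the usual bias-corrected estimate that needs no condition on the marginals.
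\end{abstract}

\section{Introduction}
Categorical variables with many levels are common: examples include occupations in surveys, diagnosis codes in health records and haplotypes in genetics. Their contingency tables are sparse, which has motivated methods based on the distance covariance of Sz\'ekely et al.\ (2007); see Zhang (2019) and Berrett \& Samworth (2021). Zhang (2026) extended categorical distance correlation to general encodings, so that nominal and ordinal variables can be treated together, and used it for feature screening in the sense of Fan \& Lv (2008). Theorem 3 of that paper shows that some cutoff recovers the relevant features exactly, provided that
\begin{itemize}
\item[(C1)] the numbers of categories are bounded;
\item[(C2)] the distance covariances of the relevant features, and all distance variances, exceed fixed positive constants;
\item[(C3)] the number of features $S$ satisfies $\log S=o(n)$.
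\end{itemize}
The earlier results of Huang et al.\ (2014) and Zhang (2024) for nominal variables also assume bounded tables and fixed signals.

We determine how much signal is needed. Let $\gamma_1\ge\gamma_2\ge\cdots$ be the weights of the chi-squared variables in the null limit of the squared sample distance covariance between a feature and the response. Suppose that at most $S^\beta$ features are relevant, where $0<\beta\le1$, and put $L=\log\max(S,n)$. Define
\begin{equation}\label{theta}
\begin{split}
H(c)&=-\frac12\sum_k\{\log(1-c\gamma_k)+c\gamma_k\},\\
\Theta&=2\min_{0<a<b<1/\gamma_1}F(a,b),\qquad
F(a,b)=\frac{\beta L-H(a)}{a}+\frac{L+H(b)-H(a)}{b-a}.
\end{split}
\end{equation}
Our main result, Theorem \ref{main}, states that for $S\ge n$ exact recovery has a sharp transition at $\dCov^2=\Theta/n$. It covers all encodings and all numbers of categories. Its only condition on the marginals is $\Theta/n\gg L^2/n^2$. This follows from (C2) and (C3), and a signal of order $L^2/n^2$ is needed in any case.

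The closest sharp results concern idealized or uniform models. Exact selection boundaries were found by Butucea et al.\ (2018) for Gaussian means, by Gao (2019) for chi-squared statistics with fixed degrees of freedom, and by Butucea \& Stepanova (2017) for additive models in Gaussian white noise. The two extreme cases of \eqref{theta} have the same form as these boundaries. Huang \& Meyn (2013) and Gupta \& Price (2022) obtained sharp error exponents for testing uniformity. At the level of rates, Chhor \& Carpentier (2020) treated goodness of fit for an arbitrary multinomial null. Blanchard \& Fermanian (2021) calibrated mean and kernel tests by estimating the Frobenius and operator norms of a covariance, with lower bounds in the Gaussian case; Theorem \ref{rate} uses their calibration idea. To our knowledge, the boundary \eqref{theta} for a general spectrum, and its validity for sparse tables with unknown marginals, are new.

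Section \ref{methods} develops the estimates and states the screening theorems. Section \ref{cases} evaluates the boundary in two limiting cases, and Section \ref{disc} discusses what remains open. All proofs are in the Appendix.

\section{Methods}\label{methods}
\subsection{Encodings and their spectra}
Let $X\in\{1,\dots,I\}$ and $Y\in\{1,\dots,J\}$ have marginals $p,q$ and joint probabilities $\pi_{ij}$. Their encodings give distance matrices $D^X,D^Y$, rescaled to have largest entry 1. We only use that these are of negative type, which holds for every Euclidean encoding. That is, there are vectors with
\[
\|\Phi_i-\Phi_k\|^2=2d^X_{ik},\qquad \|\Psi_j-\Psi_l\|^2=2d^Y_{jl}.
\]
For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. Put
\[
Z=(\Phi_X-E\Phi_X)\otimes(\Psi_Y-E\Psi_Y),\quad \Sigma_X=\Cov(\Phi_X),\quad \Sigma_Y=\Cov(\Psi_Y),\quad \Gamma=\Sigma_X\otimes\Sigma_Y .
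\]
Then $\dCov^2(X,Y)=\|EZ\|^2$ and $\dVar(X)=\|\Sigma_X\|_F$ (Lyons, 2013). The numbers $\gamma_k$ in \eqref{theta} are the eigenvalues of $\Gamma$; they are the products $\lambda_i\mu_j$ in Theorem 1 of Zhang (2026). We write
\[
\delta=\dCov(X,Y),\qquad \Lambda=\|\Gamma\|=\gamma_1,\qquad V=\|\Gamma\|_F=\dVar(X)\dVar(Y).
\]
Thus $\dCor^2(X,Y)=\delta^2/V$, and $V^2\le\Lambda\le V\le\tr\,\Gamma\le1$.

Call a distance matrix \emph{$\kappa$-regular} if its vectors can be chosen so that $\|\Phi_i\|\le2$ and
\[
\Big\|\sum_i\nu_i\,\Phi_i\otimes\Phi_i\Big\|\le\kappa\Big\|\sum_i\nu_i\Phi_i\Big\|\qquad\text{whenever }\sum_i\nu_i=0 .
\]
This property keeps the covariance of $Z$ close to $\Gamma$ when $\delta$ is small. The standard encodings have it, and any other encoding acquires it after a small perturbation (proof in \ref{A1}).

\begin{Lem}\label{reg}
(a) One-hot encodings, ordinal encodings, and semicircle encodings containing both endpoints are $\sqrt2$-regular, for any number of categories and any spacings.

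(b) For any $D$ as above and $0<\varepsilon\le1$, put $g_{ik}=(d_{i1}+d_{k1}-d_{ik})/2$ and
\[
d^{\varepsilon}_{ik}=d_{ik}+\varepsilon\sum_{r\ge2}r^{-4}(g_{ii}^r+g_{kk}^r-2g_{ik}^r).
\]
Then $D^\varepsilon$ is $\sqrt{70/\varepsilon}$-regular. Replacing $D$ by $D^\varepsilon$ does not decrease $\delta$, and multiplies each Schatten norm of $\Sigma_X$ by a factor in $[1,1+\varepsilon]$.
\end{Lem}

By the \emph{working distances} with parameter $\varepsilon$ we mean $D$ itself for the encodings in (a), and $D^\varepsilon$, without further rescaling, for all others. Our procedures are computed from the working distances. The signal conditions in our theorems always refer to the original distances.

\subsection{Sample estimates and their tails}
Let $\widetilde{\dCov^2}$ and $\widetilde{\dVar^2}$ be the usual unbiased estimates (Sz\'ekely \& Rizzo, 2014; Zhang, 2026). Put
$\widehat V=\{\widetilde{\dVar^2}(X)_+\,\widetilde{\dVar^2}(Y)_+\}^{1/2}$.
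Let $\widehat\Gamma$ be $\Gamma$ evaluated at the sample proportions, let $\widehat\Lambda=\|\widehat\Gamma\|$, and let $\overline\Phi,\overline\Psi$ be the sample means. The next bounds involve neither $I$ nor $J$ (proof in \ref{A2}).

\begin{Lem}\label{conc}
Let both distance matrices be $\kappa$-regular, and let $n\ge4$, $r\ge1$, $0<\eta<1$. There are an absolute constant $K$ and a constant $K'=K'(\kappa,\eta)$ such that, with probability at least $1-Kne^{-r}$,
\begin{gather*}
|\widetilde{\dCov^2}(X,Y)-\delta^2|\le\eta\delta^2+K'\Big(\frac{V\sqrt r}{n}+\frac{\Lambda r}{n}+\frac{r^2}{n^2}\Big),\qquad
|\widehat V-V|\le\eta V+\frac{K'r}{n},\\
\|\widehat\Gamma-\Gamma\|\le K\Big(\sqrt{\frac{\Lambda r}{n}}+\frac rn\Big),\qquad
\|\overline\Phi-E\Phi_X\|^2+\|\overline\Psi-E\Psi_Y\|^2\le\frac{Kr}{n}.
\end{gather*}
\end{Lem}

Exact constants require a finer tool. Given a sequence $L\to\infty$, call a sequence of events \emph{negligible} if its probabilities are $O(e^{-AL})$ for every fixed $A$. The following lemma says that, on the scale $L$, a quadratic $U$-statistic has the same tails as its Gaussian counterpart (proof in \ref{A3}). Part (b) is conditional because all features share one response sample.

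\begin{Lem}\label{tool}
Let $N,L\to\infty$ with $\log N\le L$. Let $x_1,\dots,x_N$ be i.i.d.\ vectors, of any dimension, whose norms are bounded by $o(L^{-1/2})$. Suppose that a positive semidefinite matrix $G$ and a vector $m$ satisfy
\begin{gather*}
\|G\|=O(1),\qquad \|G\|_F+\|m\|=O(\sqrt L),\\
\|N\Cov(x_1)-G\|=o(1),\qquad \|N\Cov(x_1)-G\|_F+\|NEx_1-m\|=o(\sqrt L).
\end{gather*}
Let $c=O(1)$ with $\limsup c\|G\|<1$. Put $T=\sum_{i<k}\ip{x_i}{x_k}$ and
\[
\cK(c)=-\tfrac12\{\log\det(\Id-cG)+c\,\tr\,G\}+\tfrac c2\ip{m}{(\Id-cG)^{-1}m}.
\]
(a) There is a negligible event $\mathcal N$ with $E[e^{cT};\mathcal N^c]\le\exp\{\cK(c)+o(L)\}$.

\noindent(b) Suppose also that the pairs $(x_i,Y_i)$ are i.i.d.\ and $\Cov(E[x_1|Y_1])\preceq o(1)\Cov(x_1)$. For every fixed $\eta>0$, with probability tending to one,
\[
P\big(|T-\cK'(c)|\le\eta L\,\big|\,Y_1,\dots,Y_N\big)\ge\exp\{\cK(c)-c\cK'(c)-(|c|+1)\eta L\}.
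\]
\end{Lem}

\subsection{Screening with any number of categories}
We observe $n$ independent copies of $(X^1,\dots,X^S,Y)$. The true model $\cS_T$ consists of the indices $s$ for which $X^s$ and $Y$ are dependent. The features may have different encodings and marginals, and may depend on each other arbitrarily. A subscript $s$ refers to the pair $(X^s,Y)$. With $L=\log\max(S,n)$, put
\[
R_s=\frac{V_s\sqrt L}{n}+\frac{\Lambda_sL}{n}+\frac{L^2}{n^2},
\]
and define $\widehat R_s$ in the same way from $\widehat V_s$ and $\widehat\Lambda_s$. Lemma \ref{conc} leads to the following result (proof in \ref{A4}).

\begin{Thm}\label{rate}
(a) Use the working distances with $\varepsilon=1$. There are absolute constants $K,K_0,K_1$ such that, if $n\ge4$ and $\dCov^2(X^s,Y)\ge K_1R_s$ for all $s\in\cS_T$, then
\[
P\Big[\{s:\widetilde{\dCov^2}(X^s,Y)>K_0\widehat R_s\}=\cS_T\Big]\ge1-\frac{K}{\max(S,n)}.
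\]
(b) Let $n\to\infty$ with $n\le S\le e^n$, and take any encodings and marginals. For every estimator $\widehat\cS$ there are joint distributions, with each marginal within total variation distance $L/n$ of the given one, such that $\dCov^2(X^s,Y)\ge L^2/(256n^2)$ for all $s\in\cS_T$ and $P(\widehat\cS=\cS_T)\to0$.
\end{Thm}

Under (C3) we have $\max_sR_s\to0$. Part (a) therefore gives exact recovery without (C1), without lower bounds on the distance variances, and for signals that tend to zero.

\subsection{The exact recovery boundary}\label{boundary}
Fix $\beta\in(0,1]$; the choice $\beta=1$ places no restriction on $|\cS_T|$. Put $\sigma=\Lambda+V/\sqrt L$. We first record some properties of \eqref{theta} (proof in \ref{A5}).

\begin{Lem}\label{var}
Let $\Gamma\ne0$. The minimum in \eqref{theta} is attained, and $\sigma L\le\Theta\le17\sigma L$. At a minimizer, $a$, $b$ and $b-a$ are of exact order $1/\sigma$, with constants depending only on $\beta$. With $v_k=b\gamma_k^2/\{(1-a\gamma_k)(1-b\gamma_k)\}$ and $\tau=\{L+H(b)-H(a)\}/(b-a)$, we have
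\[
\sum_kv_k=\Theta,\qquad \sum_k(1-a\gamma_k)v_k=2\tau .
\]
\end{Lem}

Our one condition says that the last term of $R_s$ is of smaller order than the sum of the other two:
\begin{itemize}
\item[(A)] $\min_{s\le S}\,n\sigma_s/L\to\infty$.
\end{itemize}

Fix $\varepsilon\in(0,1/20]$. The estimator $\widehat\cS_\varepsilon$ treats each feature as follows, using the working distances.
\begin{enumerate}
\item From the first $\lfloor\varepsilon n\rfloor$ observations compute $\overline\Phi,\overline\Psi,\widehat V,\widehat\Gamma$, the eigenvalues $\widehat\gamma_k$ of $\widehat\Gamma$, and $\widehat\sigma=\widehat\Lambda+\widehat V/\sqrt L$. Discard the feature if $\widehat\Lambda=0$. Otherwise put
\[
\widehat H(c)=\frac{c^2\widehat V^2}{4}-\frac12\sum_{k:\ \widehat\gamma_k>\widehat\sigma^{3/4}(L/n)^{1/4}}\Big\{\log(1-c\widehat\gamma_k)+c\widehat\gamma_k+\frac{c^2\widehat\gamma_k^2}{2}\Big\}.
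\]
\item Let $\widehat F$ be $F$ with $\widehat H$ in place of $H$. Choose $(a,b)$ to minimize $\widehat F$ over $0<a<b\le(1-\varepsilon)/\widehat\Lambda$.
\item For the remaining $N$ observations put $\widehat Z_i=(\Phi_{X_i}-\overline\Phi)\otimes(\Psi_{Y_i}-\overline\Psi)$. Select the feature if
\begin{equation}\label{rule}
\frac1N\sum_{i<k}\ip{\widehat Z_i}{(\Id-a\widehat\Gamma)^{-1}\widehat Z_k}+\widehat H'(a)>\frac{(1+\varepsilon)L+\widehat H(b)-\widehat H(a)}{b-a}.
\end{equation}
\end{enumerate}
Without the matrix $(\Id-a\widehat\Gamma)^{-1}$, the first term in \eqref{rule} would estimate $N\delta^2/2$. This matrix gives extra weight to the leading eigenvectors. It is chosen so that the Chernoff bound for missing a feature depends on the pattern of dependence only through $\delta$. The rule involves no unspecified constants, and it is asymptotically optimal as $\varepsilon\downarrow0$ (proof in \ref{A6}).

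\begin{Thm}\label{main}
Let $n\to\infty$. Take any sequence of encodings and marginals satisfying (A), and let $\Theta_s$ be given by \eqref{theta}. Let $\mathcal P(u)$ be the set of joint distributions with these marginals such that $1\le|\cS_T|\le S^\beta$ and
\[
\dCov^2(X^s,Y)\ge u\,\Theta_s/n\qquad\text{for all }s\in\cS_T .
\]
(a) If $u>1$ and $9\varepsilon\le u-1$, then $\inf_{P\in\mathcal P(u)}P(\widehat\cS_\varepsilon=\cS_T)\to1$.

\noindent(b) If $u<1$ and $S\ge n$, then $\sup_{\widehat\cS}\inf_{P\in\mathcal P(u)}P(\widehat\cS=\cS_T)\to0$. The supremum is over all estimators, including those that know the marginals.
\end{Thm}

\section{Two limiting cases}\label{cases}
The form of the boundary depends on how the effective number of cells, $V^2/\Lambda^2$, compares with $L$ (proof in \ref{A5}).

\begin{Cor}\label{cor}
On the scale of $\dCor^2$, the boundary $\Theta/(nV)$ is asymptotically equivalent to
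\[
\text{(i)}\quad 2(1+\sqrt\beta)^2\,\frac{\Lambda}{V}\,\frac{L}{n}\quad\text{if }\frac{V^2}{\Lambda^2}\ll L,
\qquad\qquad
\text{(ii)}\quad 2(1+\sqrt\beta)\,\frac{\sqrt L}{n}\quad\text{if }\frac{V^2}{\Lambda^2}\gg L .
\]
\end{Cor}

Case (i) contains the setting of Zhang (2026). Indeed, the variance bounds in (C2) keep $V$, and hence $\Lambda\ge V^2$, away from zero, so (C3) implies (A). The fixed signal assumed there can thus be replaced by any fixed multiple $u>1$ of the quantity in (i). For $S\ge n$ no multiple $u<1$ suffices.

Case (ii) is excluded by (C2). For one-hot encodings with uniform marginals, $\Gamma$ has $(I-1)(J-1)$ nonzero eigenvalues, all equal to $1/(IJ)$. Condition (A) and case (ii) then hold whenever
\[
L\ll IJ\ll n^2/L^3 .
\]
The table may therefore have far more cells than observations, while the required squared distance correlation is of smaller order than for a fixed table, by a factor $\sqrt L$. Between the two cases, when $V^2/\Lambda^2$ is of order $L$, the whole spectrum enters through \eqref{theta}.

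\section{Discussion and conclusions}\label{disc}
The eigenvalues that govern the null distribution of categorical distance correlation also determine, through \eqref{theta}, when exact recovery is possible. Several questions remain.

First, if (A) fails, Theorem \ref{rate} identifies the order $L^2/n^2$ but not its constant. Second, our lower bounds assume $S\ge n$, and Theorem \ref{main} assumes $\beta>0$. The weights in \eqref{rule} depend on $\beta$, and we do not know whether one rule can be optimal for all $\beta$ at once. Third, the constant $K_0$ in Theorem \ref{rate} has not been evaluated, and we have not studied either rule numerically. The sample splitting in \eqref{rule} may be costly when $n$ is small.

\section{Appendix}
The letter $K$ denotes constants that may depend on fixed parameters such as $\beta,\varepsilon,\kappa,u$, but not on $n$, $S$, the encodings or the distributions. Asymptotic statements are proved along arbitrary sequences of features and distributions, so they hold uniformly.

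\subsection{Proof of Lemma \ref{reg}}\label{A1}
(a) In each case the matrix $(1-d_{ik})$ is positive semidefinite. For one-hot encoding it is the identity. For ordinal scores $u_i\in[0,1]$, its entries are the lengths of $[u_i,u_i+1]\cap[u_k,u_k+1]$. For unit vectors $u_i$ on the semicircle, $1-d_{ik}=1-\{(1-\ip{u_i}{u_k})/2\}^{1/2}$ is a power series in $\ip{u_i}{u_k}$ with nonnegative coefficients. Take unit vectors $\Phi_i$ with this Gram matrix. If $\sum\nu_i=0$, then $\sum\nu_i\nu_kd_{ik}^2\le0$ because $d$ is Euclidean. Hence
\[
\sum\nu_i\nu_k(1-d_{ik})^2\le2\sum\nu_i\nu_k(1-d_{ik}),
\]
which is the claim.

(b) Choose $e_i$ with $e_1=0$ and $\|e_i-e_k\|^2=d_{ik}$. Then $\ip{e_i}{e_k}=g_{ik}$ and $\|e_i\|\le1$. Put $c_1=1$ and $c_r=\varepsilon r^{-4}$ for $r\ge2$. The vectors $\Phi_i=\bigoplus_{r\ge1}\sqrt{2c_r}\,e_i^{\otimes r}$ represent $D^\varepsilon$, have norm at most 2, and span a finite-dimensional space. Since $\sum_{j=1}^{r-1}c_jc_{r-j}\le2(2/r)^4\sum_jj^{-4}\le35r^{-4}$,
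\[
\Big\|\sum_i\nu_i\Phi_i\otimes\Phi_i\Big\|^2=4\sum_{r\ge2}\sum_{j=1}^{r-1}c_jc_{r-j}\Big\|\sum_i\nu_ie_i^{\otimes r}\Big\|^2\le\frac{70}{\varepsilon}\Big\|\sum_i\nu_i\Phi_i\Big\|^2 .
\]
The first component of $\Phi_i$ represents $D$, so neither $\delta$ nor any Schatten norm decreases.

Fix $t\in[1,\infty]$. For a family $f=(f_i)$ of vectors, let $[f]$ be the Schatten $2t$-norm of the matrix with rows $\sqrt{p_i}f_i$. Then $[f]^2$ is the Schatten $t$-norm of both $Ef_Xf_X^{T}$ and the Gram matrix $(\sqrt{p_ip_k}\ip{f_i}{f_k})$. With $\bar e=Ee_X$,
\[
e_i^{\otimes r}-\bar e^{\otimes r}=\sum_{j=1}^re_i^{\otimes(j-1)}\otimes(e_i-\bar e)\otimes\bar e^{\otimes(r-j)}.
\]
The Gram matrix of each summand is that of $e-\bar e$, multiplied entrywise by a positive semidefinite matrix with diagonal at most 1. Such multiplication contracts the operator norm by Schur's inequality, and hence every Schatten norm by duality and interpolation. Thus $[e^{\otimes r}-\bar e^{\otimes r}]\le r[e-\bar e]$. A covariance is dominated by the second moment about any point, so the new covariance has Schatten $t$-norm at most
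\[
\sum_r2c_rr^2[e-\bar e]^2\le(1+\varepsilon)\,2[e-\bar e]^2 .
\]
Here $2[e-\bar e]^2$ is the norm of the old covariance. \qed

\subsection{Proof of Lemma \ref{conc}}\label{A2}
We use the inequality of Gin\'e et al.\ (2000), in the form of Houdr\'e \& Reynaud-Bouret (2003, Theorem 3.4). Let $w_1,\dots,w_N$ be i.i.d., and let $h$ be a bounded symmetric kernel with $Eh(w_1,x)=0$ for all $x$. With probability at least $1-Ke^{-r}$,
\[
\Big|\sum_{i\ne k}h(w_i,w_k)\Big|\le K\Big\{N(Eh^2)^{1/2}r^{1/2}+N\|h\|_{2\to2}\,r+\big(N\sup_xEh^2(w_1,x)\big)^{1/2}r^{3/2}+\|h\|_\infty r^2\Big\},
\]
where $\|h\|_{2\to2}$ is the norm of the associated integral operator. Take $h$ to be the inner product of centered vectors with covariance $C$ and norm at most $\omega$. The third term is at most $(N\|C\|r\cdot\omega^2r^2)^{1/2}$, so
\begin{equation}\label{U}
\Big|\sum_{i\ne k}\ip{w_i}{w_k}\Big|\le K\big(N\|C\|_F\sqrt r+N\|C\|r+\omega^2r^2\big).
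\end{equation}
Now let $W_i$ be i.i.d.\ vectors, bounded by a constant, with mean $\Delta$ and covariance $C$. Apply \eqref{U} to $W_i-\Delta$ and Bernstein's inequality to $\ip{\Delta}{W_i-\Delta}$. With probability at least $1-Ke^{-r}$,
\begin{equation}\label{U2}
\Big|\frac{\sum_{i\ne k}\ip{W_i}{W_k}}{N(N-1)}-\|\Delta\|^2\Big|\le\eta\|\Delta\|^2+\frac K\eta\Big(\frac{\|C\|_F\sqrt r}{N}+\frac{\|C\|r}{N}+\frac{r^2}{N^2}\Big).
\end{equation}

Next we use regularity. For $\|x\|\le2$, the linear map $\sum\nu_i\Phi_i\mapsto\sum\nu_i(\Phi_i-x)^{\otimes2}$, defined for $\sum\nu_i=0$, has norm at most $\kappa+4$. The same holds for $\Psi$ and $\|y\|\le2$. The array $\pi_{ij}-p_iq_j$ has zero row and column sums, so the tensor product of the two maps can be applied to $EZ=\sum(\pi_{ij}-p_iq_j)\Phi_i\otimes\Psi_j$. This gives
\begin{equation}\label{second}
\Big\|\sum_{i,j}(\pi_{ij}-p_iq_j)(\Phi_i-x)^{\otimes2}\otimes(\Psi_j-y)^{\otimes2}\Big\|\le(\kappa+4)^2\delta .
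\end{equation}
In particular $\|EZZ^T-\Gamma\|_F\le K\delta$.

Take $W_i=\frac12(\Phi_{X_{2i-1}}-\Phi_{X_{2i}})\otimes(\Psi_{Y_{2i-1}}-\Psi_{Y_{2i}})$ for $i\le N=\lfloor n/2\rfloor$. Then $EW_i=EZ$. Expanding $W_i$ into four terms shows that $C\preceq2EZZ^T+2\Gamma$, so $\|C\|_F\le4V+K\delta$ and $\|C\|\le4\Lambda+K\delta$. The terms in $\delta r/n$ are absorbed by the inequality $2xy\le x^2+y^2$. Thus \eqref{U2} gives the first claim for the paired statistic, for every $r\ge1$. Integrating the tail gives a bound of the same form for the $L^r$ norm of its error.

The estimate $\widetilde{\dCov^2}$ is the average of the paired statistic over all orderings of the sample, since both are symmetric and unbiased and multinomial counts are complete. As in Hoeffding (1963), Jensen's inequality transfers the $L^r$ bound to it. Markov's inequality then proves the first claim, after rescaling $\eta$.

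The other claims are trivial for $r>n$, so let $r\le n$. Apply the first claim with $Y=X$, and write $v=\dVar(X)$. The error in $v^2$ is at most $\eta v^2+K'(v^2r/n+r^2/n^2)$, hence at most $2\eta v^2+K'r^2/n^2$ for a larger $K'$. Taking square roots, multiplying by the corresponding estimate for $Y$ and rescaling $\eta$ proves the second claim. The last claim follows from \eqref{U}.

For the third claim we use Tropp (2015, Theorem 7.7.1). If $A_i$ are independent centered symmetric matrices with $\|A_i\|\le R$ and $\sum EA_i^2\preceq M$, then for $t\ge\|M\|^{1/2}+R/3$,
\[
P\Big(\Big\|\sum A_i\Big\|\ge t\Big)\le\frac{8\,\tr M}{\|M\|}\exp\Big(-\frac{t^2/2}{\|M\|+Rt/3}\Big).
\]
Take $A_i=(\Phi_{X_i}-E\Phi_X)(\Phi_{X_i}-E\Phi_X)^T-\Sigma_X$, and let $M$ be $16n\Sigma_X$ plus a rank-one projection. Then $\tr M/\|M\|\le Kn$. Together with the last claim, this gives $\|\widehat\Sigma_X-\Sigma_X\|\le K(\sqrt{\|\Sigma_X\|r/n}+r/n)$. The same holds for $Y$, and expanding $\widehat\Sigma_X\otimes\widehat\Sigma_Y-\Gamma$ completes the proof. \qed

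\subsection{Proof of Lemma \ref{tool}}\label{A3}
\emph{A martingale representation.} Replacing $G,m$ by $N\Cov(x_1),NEx_1$ changes $\cK(c)$ by $o(L)$. For the first term of $\cK$ this holds because its gradient in $G$, namely $\frac{c^2}2G(\Id-cG)^{-1}$, has Frobenius norm $O(\sqrt L)$ along the segment between the two matrices. For the second it is immediate. We make this replacement until the last paragraph of the proof.

Put $w_i=x_i-Ex_i$, and write $E_j$ for expectation given the first $j-1$ observations. Define
\[
M_j=m+\sum_{i\le j}w_i,\quad A_j=c\{\Id-c(1-j/N)G\}^{-1},\quad \xi_j=\ip{w_j}{A_jM_{j-1}},
\]
\[
Q=\sum_jE_j\xi_j^2=\frac1N\sum_j\ip{M_{j-1}}{A_jGA_jM_{j-1}}.
\]
Choose $\epsilon\to0$ with $\|w_i\|\le\epsilon/\sqrt L$ and $1/N\le\epsilon$. We apply Bernstein's inequality and \eqref{U} with $r=L/\sqrt\epsilon$, so that a union of $O(N)$ exceptional events is negligible.

For a fixed vector $v$, Bernstein's inequality gives $|\ip{v}{M_j}|\le K\|v\|\sqrt r$. For a fixed $C$ with $0\preceq C\preceq KG$, it shows that $\sum_{i<j}\ip{w_i}{Cw_i}$ is within $o(L)$ of its mean $\frac{j-1}N\tr(CG)=O(L)$. Also, \eqref{U} bounds the sum of $\ip{w_i}{Cw_k}$ over distinct $i,k<j$ by $Kr$. We use the first bound with $v=A_jw_j$, conditionally on $w_j$, and all three to bound $Q$. Outside a negligible event,
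\begin{equation}\label{bounds}
\max_j|\xi_j|\le y:=K\epsilon^{3/4},\qquad Q+|\ip{m}{M_N}|\le KL/\sqrt\epsilon .
\end{equation}

Let $q_j(A)=\ip{M_j}{AM_j}-\sum_{i\le j}\ip{w_i}{Aw_i}$ and $C_j=A_{j-1}GA_j$. We have $q_j(A_j)-q_{j-1}(A_j)=2\xi_j$, and the resolvent identity gives $A_{j-1}-A_j=C_j/N$. Summing over $j$,
\[
c\,q_N(\Id)-\ip{m}{A_0m}=2\sum_j\xi_j-\frac1N\sum_j\ip{M_{j-1}}{C_jM_{j-1}}+\frac1N\sum_j\sum_{i<j}\ip{w_i}{C_jw_i}.
\]
All the matrices commute, so the middle term on the right is $-\{1+O(1/N)\}Q$. Up to $o(L)$, the last term is a Riemann sum for
\[
\int_0^1(1-t)\,\tr\{c^2G^2(\Id-ctG)^{-2}\}\,dt=-\log\det(\Id-cG)-c\,\tr\,G,
\]
with error $O(L/N)$. Finally, $q_N(\Id)-2T=(2\ip{m}{M_N}-\|m\|^2)/N=o(L)$. Hence, outside a negligible event $\mathcal N$, both \eqref{bounds} and the following hold:
\begin{equation}\label{rep}
cT-\cK(c)=\sum_j\xi_j-Q/2+o(L).
\end{equation}

\emph{Part (a).} For $x\le y$ we have $e^x\le1+x+e^yx^2/2$. Therefore $\exp\{\sum_j\min(\xi_j,y)-e^yQ/2\}$ is the last value of a supermartingale starting at 1. On $\mathcal N^c$ the truncation is inactive and $yQ=o(L)$, so \eqref{rep} proves (a).

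\emph{Part (b).} We use a change of measure of Cram\'er type (cf.\ Grama \& Haeusler, 2000), modified to preserve the law of the responses. Put
\[
\zeta_j=\xi_j1\{|\xi_j|\le y\},\qquad \chi_j=\zeta_j-E_j[\zeta_j|Y_j],\qquad \mathcal J=\prod_j(1+\chi_j),\qquad dP^*=\mathcal J\,dP .
\]
Then $|\chi_j|\le2y$ and $E_j\chi_j^2\le E_j\xi_j^2$. Since $E_j[\chi_j|Y_j]=0$, the vector $\mathbf Y=(Y_1,\dots,Y_N)$ has the same law under $P^*$ and $P$.

Let $U_j=\ip{M_j}{GM_j}$. By Cauchy--Schwarz, $|E_j[\ip{GM_{j-1}}{w_j}\chi_j]|\le KU_{j-1}/N$. Hence
\[
E^*U_j\le(1+K/N)E^*U_{j-1}+2\|G\|_F^2/N .
\]
It follows that $\max_jE^*U_j=O(L)$ and $E^*Q=O(L)$. Subtracting conditional means under $P^*$ and using Chebyshev's inequality, we obtain
\[
\log\mathcal J=\{\tfrac12+o(1)\}\sum_jE_j\chi_j^2+O_{P^*}(\sqrt L),\qquad \sum_j\xi_j=\sum_jE_j[\xi_j\chi_j]+O_{P^*}(\sqrt L).
\]
In particular $\log\mathcal J=O_{P^*}(L)$. Since $P^*(B)\le P^*(\log\mathcal J>AL)+e^{AL}P(B)$ for every $A$, negligible events have $P^*$-probability tending to zero.

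By orthogonality and the hypothesis of (b),
\[
\sum_jE_j(\chi_j-\xi_j)^2\le\sum_jE_j[\xi_j^2;|\xi_j|>y]+o(1)Q .
\]
We always have $|\xi_j|\le KN$. So, by \eqref{bounds} and Markov's inequality, the first sum on the right is at most 1 outside a negligible event. The left side is therefore $o_{P^*}(L)$. Thus $\log\mathcal J$ and $\sum_j\xi_j-Q/2$ both equal $Q/2+o_{P^*}(L)$, and \eqref{rep} gives
\[
\log\mathcal J=cT-\cK(c)+o_{P^*}(L).
\]

Return to the function $\cK$ in the statement. For small fixed $t>0$, the last display and part (a) at $c\pm t$ give
\[
P^*\{\pm(T-\cK'(c))>\eta L\}\le o(1)+\exp\{\cK(c\pm t)-\cK(c)\mp t\cK'(c)-t\eta L+o(L)\}.
\]
This tends to zero for small $t$, because $\cK''=O(L)$ near $c$. Hence the event
\[
B=\{|T-\cK'(c)|\le\eta L,\ \log\mathcal J\le c\cK'(c)-\cK(c)+(|c|+\tfrac12)\eta L\}
\]
satisfies $P^*(B|\mathbf Y)\ge1/2$ with probability tending to one. As $P(B|\mathbf Y)=E^*[\mathcal J^{-1}1_B|\mathbf Y]$, part (b) follows. \qed

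\subsection{Proof of Theorem \ref{rate}}\label{A4}
(a) By Lemma \ref{reg}, passing to the working distances does not decrease $\delta_s$ and multiplies $R_s$ by at most 4. Apply Lemma \ref{conc} to every feature with $\eta=1/2$ and $r=3L$. With probability at least $1-Ke^{-L}$, for all $s$,
\[
R_s/K\le\widehat R_s\le KR_s,\qquad |\widetilde{\dCov^2}(X^s,Y)-\delta_s^2|\le\delta_s^2/2+KR_s .
\]
It remains to take $K_0$ large, and then $K_1$ large.

(b) We begin with a reduction that is also used for Theorem \ref{main}. Make each feature relevant with probability $w$, and draw the conditional law of each relevant feature given $Y$ from a prior, all independently. Let the features be conditionally independent given $Y$. Given the response sample $\mathbf Y$, let $P_{0s}$ and $P_{1s}$ be the laws of the $s$th data column when that feature is irrelevant and relevant, the latter averaged over the prior. Given $\mathbf Y$, the $S$ decision problems are independent. The prior average of $P(\widehat\cS=\cS_T)$ is therefore at most
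\begin{equation}\label{bayes}
E\prod_s\{1-e_s(\mathbf Y)\}\le E\exp\Big\{-\sum_se_s(\mathbf Y)\Big\},\qquad e_s=\sum_x\min\{(1-w)P_{0s}(x),wP_{1s}(x)\}.
\end{equation}

Take $w=1/2$ and $t=L/n$. Choose two response categories at distance 1, and let $q'$ be $(1-t)q$ plus mass $t/2$ on each. One of them, $j$, satisfies $\|\Psi_j-E_{q'}\Psi\|^2\ge1/2$. Likewise each feature, with given marginal $p$, has a category $i$ with $\|\Phi_i-E_p\Phi\|^2\ge1/2$.

Draw $Y\sim q'$ and, independently, $X\sim p$. If the feature is relevant and $Y=j$, replace $X$ by $i$ with probability $h=t/(8q'_j)\le1/4$. The marginals move by at most $t$, and $\delta^2\ge(t/8)^2/4$. If $n_j$ responses equal $j$, then $e_s\ge(1-h)^{n_j}/2$. Moreover,
\[
E(1-h)^{-n_j}\le(1+t/6)^n\le S^{1/6}.
\]
Thus $\sum_se_s\ge\sqrt S/2$ with probability at least $1-S^{-1/3}$, and \eqref{bayes} tends to zero. \qed

\subsection{Proofs of Lemma \ref{var} and Corollary \ref{cor}}\label{A5}
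Since $H(c)=\sum_{r\ge2}c^r\tr(\Gamma^r)/(2r)$,
\begin{equation}\label{series}
F(a,b)=\frac{\beta L}{a}+\frac{L}{b-a}+F_0(a,b),\qquad F_0(a,b)=\sum_{r\ge2}\frac{\tr(\Gamma^r)}{2r}\sum_{i=0}^{r-2}a^ib^{r-1-i}.
\end{equation}
Using $\tr(\Gamma^r)\le V^2\Lambda^{r-2}$, we get
\begin{equation}\label{F0}
\frac{bV^2}{4}\le\frac{H(b)}b\le F_0(a,b)\le\frac{bV^2}{4}\cdot\frac{1+b\Lambda}{1-b\Lambda}.
\end{equation}
So $F$ tends to infinity at the boundary of its domain, and the minimum is attained. The choice $b=2a=1/(2\sigma)$ gives $\Theta\le17\sigma L$. In the other direction, $F\ge L/b+bV^2/4\ge\max(\Lambda L,V\sqrt L)$ gives $\Theta\ge\sigma L$.

If $F(a,b)\le K\sigma L$, then \eqref{series} bounds $a\sigma$ and $(b-a)\sigma$ from below. The inequalities $b\Lambda<1$ and $bV^2\le4K\sigma L$ bound $b\sigma$ from above.

The equation $\partial_bF=0$ reads $\tau=H'(b)$. Substituting it in $\partial_aF=0$ gives $F=b\{H'(b)-H'(a)\}/(b-a)$. Since $2H'(c)=\sum_kc\gamma_k^2/(1-c\gamma_k)$, these are the two identities of the lemma.

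For fixed $b$, the first two terms of \eqref{series} have minimum $(1+\sqrt\beta)^2L/b$. The lower bounds in the corollary now follow from $b<1/\Lambda$ in case (i), and from \eqref{F0} in case (ii). For the upper bounds use \eqref{F0}, with $b=(1-\eta)/\Lambda$ and $\eta$ arbitrarily small in case (i), and with $b=2(1+\sqrt\beta)\sqrt L/V$ in case (ii). \qed

\subsection{Proof of Theorem \ref{main}}\label{A6}
Note that (A) implies $L=o(n)$. In both parts we shall pass to \emph{scaled units}: we divide $\Gamma$, $\Theta$ and the statistics by $\sigma$, and multiply $a$ and $b$ by $\sigma$. Then $\|\Gamma\|\le1$ and $\|\Gamma\|_F\le\sqrt L$.

Put $B=(\Id-a\Gamma)^{-1}$. We apply Lemma \ref{tool} with the matrix $B\Gamma$ and the vector $B^{1/2}m$, and shift its statistic to $T'=T+H'(a)$. The shift adds $cH'(a)$ to $\cK(c)$. Using $1-c\gamma/(1-a\gamma)=\{1-(a+c)\gamma\}/(1-a\gamma)$, we see that the lemma holds for $T'$ with the function
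\begin{equation}\label{Km}
\cK_m(c)=H(a+c)-H(a)+\tfrac c2\ip{m}{\{\Id-(a+c)\Gamma\}^{-1}m}.
\end{equation}
In particular,
\begin{equation}\label{Ka}
\cK_m(-a)=-H(a)-\tfrac a2\|m\|^2,\qquad \cK_m'(-a)=\tfrac12\ip{m}{(\Id-a\Gamma)m}.
\end{equation}

\subsubsection*{Part (a)}
Here $\Theta$ refers to the original distances, and all other quantities to the working distances. By Lemma \ref{reg}, condition (A) persists, and $\tr(\Gamma^r)$ grows by a factor of at most $(1+\varepsilon)^{2r}$. Hence \eqref{series} gives $2\min F\le(1+\varepsilon)^2\Theta$.

\emph{Step 1: the first subsample.} Apply Lemma \ref{conc} with $r=3L$ and $\eta\to0$ slowly. Put $t=L/(n\sigma)=o(1)$. With probability tending to one, for all features at once,
\[
\|\widehat\Gamma-\Gamma\|\le K\sigma\sqrt t,\qquad \widehat V=V+o(\sigma\sqrt L),\qquad \|\overline\Phi-E\Phi_X\|^2+\|\overline\Psi-E\Psi_Y\|^2\le KL/n .
\]
Condition on such a subsample. The eigenvalues retained in $\widehat H$ exceed $\{1+o(1)\}\sigma t^{1/4}$. By Weyl's inequality they satisfy $\widehat\gamma_k=\{1+o(1)\}\gamma_k$, while the omitted ones satisfy $\gamma_k=o(\sigma)$. The omitted terms are $O(c^3\gamma_k^3)$, and $\sum_kc^2\gamma_k^2=O(L)$ for $c=O(1/\sigma)$. Therefore
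\[
\widehat H(c)=H(c)+o(L),\qquad \widehat H'(c)=H'(c)+o(\sigma L),
\]
uniformly over $0\le c\le K/\sigma$ with $c\Lambda\le1-\varepsilon/2$.

Multiply a minimizer of $F$ by $1-2\varepsilon$. The resulting point is eventually feasible for $\widehat F$. By \eqref{series}, $F$ is at most $\min F/(1-2\varepsilon)$ there. Also $\widehat F\ge\beta L/a+L/(b-a)+b\widehat V^2/4$. As in \ref{A5}, the selected $a$, $b$ and $b-a$ are therefore of exact order $1/\sigma$. They satisfy $b\Lambda\le1-\varepsilon+o(1)$ and
\begin{equation}\label{Fab}
2F(a,b)\le\frac{(1+\varepsilon)^2}{1-2\varepsilon}\Theta+o(\sigma L).
\end{equation}
The matrices $B$ and $\widehat B=(\Id-a\widehat\Gamma)^{-1}$ lie between $\Id$ and $K\Id$, and $\|\widehat B^{1/2}-B^{1/2}\|=o(1)$. Finally, $E\widehat Z_i-EZ=(\overline\Phi-E\Phi_X)\otimes(\overline\Psi-E\Psi_Y)$. Together with \eqref{second} at $x=\overline\Phi$, $y=\overline\Psi$, this gives
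\begin{equation}\label{mom}
\|E\widehat Z_i-EZ\|\le KL/n,\qquad \|\Cov(\widehat Z_i)-\Gamma\|_F\le K(\delta+L/n).
\end{equation}

\emph{Step 2: strong signals.} Apply \eqref{U2} to $\widehat B^{1/2}\widehat Z_i$ with $r=2L$, and use \eqref{mom}. With probability at least $1-Ke^{-2L}$, the first term of \eqref{rule} is at least $N\delta^2/K-K\sigma L$. The other terms are $O(\sigma L)$. So for a large constant $K_2$, all features with $N\delta^2>K_2\sigma L$ are selected with probability tending to one.

\emph{Step 3: the other features.} Now $\delta=O(\sigma\sqrt t)=o(\sigma)$. Pass to scaled units, with $x_i=\widehat B^{1/2}\widehat Z_i/\sqrt{N\sigma}$ and $m=\sqrt{N/\sigma}\,EZ$. By (A) and \eqref{mom}, Lemma \ref{tool} applies. The rule \eqref{rule} reads $T'>\tau_\varepsilon+o(L)$, where $\tau_\varepsilon=\{(1+\varepsilon)L+H(b)-H(a)\}/(b-a)$.

For an irrelevant feature, $m=0$. The value $c=b-a$ is admissible, because $1-c\|B\Gamma\|\ge1-b\|\Gamma\|\ge\varepsilon-o(1)$. Apart from a negligible event, Markov's inequality bounds the probability of selection by
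\[
\exp\{H(b)-H(a)-(b-a)\tau_\varepsilon+o(L)\}=e^{-(1+\varepsilon)L+o(L)}.
\]
For a relevant feature take $c=-a$. Apart from a negligible event, \eqref{Ka} bounds the probability of omission by
\[
\exp\{a\tau_\varepsilon-H(a)-\tfrac a2\|m\|^2+o(L)\}\le\exp\big[-\beta L-\tfrac a2\{\|m\|^2-2(1+\varepsilon)F(a,b)\}+o(L)\big].
\]
We have $\|m\|^2\ge(1-\varepsilon)(1+9\varepsilon)\Theta$. For $\varepsilon\le1/20$ we also have $(1+\varepsilon)^3/(1-2\varepsilon)\le(1-\varepsilon)(1+8\varepsilon)$. By \eqref{Fab}, the last bound is thus eventually at most $e^{-\beta L-L/K}$. There are at most $e^L$ irrelevant and $e^{\beta L}$ relevant features, so a union bound proves (a).

\subsubsection*{Part (b)}
We use a Gaussian prior and a truncated second moment, two standard devices in minimax testing (Ingster \& Suslina, 2003). Fix a feature, use its original distances, and pass to scaled units. Let $P_0=p\otimes q$ and $z=Z/\sqrt{n\sigma}$, viewed as a function of the cell $(i,j)$. Then $nE_0zz^T=\Gamma$ and $\|z\|\le\epsilon/\sqrt L$, where $\epsilon\to0$ by (A).

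Choose $u'\in(\max(u,0),1)$ and put $L'=u'L$. Let $a,b,\tau,v_k,\Theta'$ be given by Lemma \ref{var} with $L'$ in place of $L$. Then $a$, $b$ and $b-a$ are of exact order 1, and $\|B\|\le b/(b-a)=O(1)$. By \eqref{series}, $u'\Theta\le\Theta'\le\Theta$. By definition,
\begin{equation}\label{id}
(b-a)\tau=L'+H(b)-H(a),\qquad a\Theta'/2=\beta L'-H(a)+a\tau .
\end{equation}

\emph{Step 1: the prior.} In an eigenbasis of $\Gamma$, let $h$ have independent centered normal coordinates with variances
\[
\nu_k=\frac{b}{(1-a\gamma_k)(1-b\gamma_k)}.
\]
Put $m=\Gamma h$, so that $Em_k^2=v_k$. We claim that, with probability $e^{-o(L)}$,
\begin{equation}\label{energy}
\|m\|^2=\Theta'+o(L),\qquad \ip{m}{(\Id-a\Gamma)m}=2\tau+o(L).
\end{equation}
By Lemma \ref{var}, the means are $\Theta'$ and $2\tau$. Require $|m_k^2-v_k|\le v_k/L$ for the $\lceil\sqrt L\rceil$ largest $v_k$, or for all $k$ if there are fewer. This has probability at least $\exp(-K\sqrt L\log L)$. The remaining coordinates satisfy $\sum v_k^2=O(L^{3/2})$, so Chebyshev's inequality proves the claim.

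Write $h=h^{(1)}+h^{(2)}$, where $h^{(2)}$ contains the coordinates with $b\gamma_k\le1/8$. For these, $\nu_k\le2b$ and $\nu_k\gamma_k\le1/4$. On the event \eqref{energy}, $\|h^{(1)}\|\le8b\|m\|=O(\sqrt L)$.

Let $\Pi$ be double centering with respect to $p$ and $q$. It is an orthogonal projection in $L^2(P_0)$, fixes $z$, and multiplies the supremum norm by at most 4. Define
\[
f=\ip{z}{h^{(1)}}+\Pi\big[\ip{z}{h^{(2)}}1\{|\ip{z}{h^{(2)}}|\le\sqrt\epsilon\}\big].
\]
In each cell, $\ip{z}{h^{(2)}}$ is normal with variance at most $2b\epsilon^2/L$. Hence $E\|f-\ip zh\|_{L^2(P_0)}^2\le Ke^{-L/(K\epsilon)}$. As $n\le e^L$, outside a negligible event
\begin{equation}\label{trunc}
\|f-\ip zh\|_{L^2(P_0)}\le n^{-2}.
\end{equation}

Our prior is the law of $h$ conditioned on \eqref{energy} and \eqref{trunc}. Its density with respect to the Gaussian law is at most $e^{o(L)}$. On its support $\|f\|_\infty=o(1)$, so $P_f=(1+f)P_0$ is a distribution with marginals exactly $p$ and $q$. For two points $h,h'$ of the support, \eqref{trunc} gives
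\[
\|nE_fz-m\|=o(1),\qquad nE_0[ff']=\ip{h}{\Gamma h'}+o(1).
\]
Thus $n\delta^2/\sigma=\Theta'+o(L)\ge u\Theta$ eventually, as $\mathcal P(u)$ requires.

Let $T'$ be computed from $x_i=B^{1/2}z(X_i,Y_i)$, $i\le n$. Fix a small $\eta>0$ and put $\mathcal B=\{T'\le\tau+\eta L\}$. If a law has density $1+o(1)$ with respect to $P_0$, uniformly over cells, then $nEzz^T$ lies between $\{1-o(1)\}\Gamma$ and $\{1+o(1)\}\Gamma$. If also $\|nEz\|=O(\sqrt L)$, centering changes this matrix by $O(L/n)$ in Frobenius norm. Such a law therefore satisfies the covariance hypotheses of Lemma \ref{tool}.

\emph{Step 2: the probability of $\mathcal B$ under the alternative.} For any vector $v$,
\[
E_f[\ip vz|Y=j]=\sum_ip_if(i,j)\ip{v}{z(i,j)}.
\]
Its mean square is at most $\|f\|_\infty^2E_0\ip vz^2\le2\|f\|_\infty^2\mathrm{Var}_f\ip vz$. So Lemma \ref{tool}(b) applies under $P_f$, with $c=-a$ and $\eta/2$ in place of $\eta$. By \eqref{Ka}, \eqref{id} and \eqref{energy},
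\[
\cK_m'(-a)=\tau+o(L),\qquad \cK_m(-a)+a\cK_m'(-a)=-\beta L'+o(L).
\]
Let $P_1$ be the prior mixture of the laws $P_f^n$. With probability tending to one over $\mathbf Y$, the bound of the lemma holds for at least half of the prior mass. In that case
\begin{equation}\label{first}
P_1(\mathcal B|\mathbf Y)\ge\alpha_1:=\exp\{-\beta L'-(a+1)\eta L\}.
\end{equation}

\emph{Step 3: the second moment on $\mathcal B$.} Let $\mathcal L=dP_1/dP_0^n$. Let $P_{ff'}$ be the distribution proportional to $(1+f)(1+f')P_0$. For independent $h,h'$ from the prior,
\begin{equation}\label{sm}
E_0[\mathcal L^21_{\mathcal B}]=E\big[(1+E_0ff')^nP_{ff'}^n(\mathcal B)\big]\le2E\big[e^{\ip{h}{\Gamma h'}}P_{ff'}^n(\mathcal B)\big].
\end{equation}
We have $Ee^{2\ip h{\Gamma h'}}=e^{O(L)}$. Indeed, the components $h^{(1)},h'^{(1)}$ have norm $O(\sqrt L)$, and the other coordinates contribute at most $e^{o(L)}\prod(1-4\nu_k^2\gamma_k^2)^{-1/2}=e^{O(L)}$. By Cauchy--Schwarz, negligible events therefore contribute $O(e^{-AL})$ to \eqref{sm} for every $A$, and can be discarded.

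Put $\Gamma'=nE_0[f'zz^T]$. It lies between $-\|f'\|_\infty\Gamma$ and $\|f'\|_\infty\Gamma$, so $\|\Gamma'\|=o(1)$ and $\|\Gamma'\|_F=o(\sqrt L)$. Hence $\|\Gamma'h^{(1)}\|=o(\sqrt L)$. Gaussian concentration, conditionally on $h'$, gives $\|\Gamma'h^{(2)}\|=o(\sqrt L)$ outside a negligible event. By \eqref{trunc}, $nE_0[ff'z]$ is within $o(1)$ of $\Gamma'h$. So outside that event,
\[
\|nE_{ff'}z-(m+m')\|=o(\sqrt L).
\]

Apply Lemma \ref{tool}(a) under $P_{ff'}$ with $c=-(a+b)$. Insert the factor $\exp\{\frac a2(\|m\|^2+\|m'\|^2)-a\Theta'\}$, which is $e^{o(L)}$ by \eqref{energy}, and then remove the conditioning from the prior. By \eqref{Km}, this bounds \eqref{sm} by
\[
\exp\{(a+b)(\tau+\eta L)+H(-b)-H(a)-a\Theta'+o(L)\}\;Ee^{W},
\]
where $h,h'$ are now Gaussian and
\[
W=\ip h{\Gamma h'}+\tfrac a2(\|m\|^2+\|m'\|^2)-\tfrac{a+b}2\ip{m+m'}{(\Id+b\Gamma)^{-1}(m+m')}.
\]
The variables $g_k^\pm=(h_k\pm h_k')/\sqrt{2\nu_k}$ are independent standard normals. Using $(1+a\gamma)(1+b\gamma)-2(a+b)\gamma=(1-a\gamma)(1-b\gamma)$, we find
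\[
W=\frac12\sum_k\Big\{\frac{b\gamma_k}{1+b\gamma_k}(g_k^+)^2-\frac{b\gamma_k}{1-b\gamma_k}(g_k^-)^2\Big\},\qquad
Ee^W=\prod_k(1-b^2\gamma_k^2)^{1/2}=e^{-H(b)-H(-b)}.
\]
By \eqref{id}, $(a+b)\tau-H(a)-H(b)-a\Theta'=L'-2\beta L'$. Markov's inequality now shows that, with probability tending to one,
\begin{equation}\label{sec}
E_0[\mathcal L^21_{\mathcal B}|\mathbf Y]\le\alpha_2:=\exp\{L'-2\beta L'+(a+b+1)\eta L\}.
\end{equation}

\emph{Step 4: conclusion.} Use \eqref{bayes} with $w=S^{\beta-1}/2$, and with the prior above for each feature. With prior probability tending to one, $1\le|\cS_T|\le S^\beta$, and then the joint distribution belongs to $\mathcal P(u)$.

The law of $\mathbf Y$ is the same under $P_0^n$ and $P_1$, so $\mathcal L$ is also the conditional likelihood ratio. Put $A=\alpha_2/\alpha_1$. Since $\min(A,x)\ge x-x^2/(4A)$, the bounds \eqref{first} and \eqref{sec} imply $E_0[\min(A,\mathcal L)|\mathbf Y]\ge3\alpha_1/4$. Hence, as $L=\log S$,
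\[
e_s(\mathbf Y)\ge\frac{3\alpha_1}4\min\Big(\frac1{2A},w\Big)\ge\frac38\,S^{-K\eta}\min\big(S^{-u'},S^{-1+(1-u')\beta}\big),
\]
where $K$ does not depend on $\eta$. For small $\eta$ the right side eventually exceeds $S^{-1+(1-u')\beta/2}$. This bound holds with probability tending to one, uniformly in $s$. By Markov's inequality, it holds for at least half of the features with probability tending to one. Thus $\sum_se_s(\mathbf Y)\to\infty$ in probability, and \eqref{bayes} proves (b). \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Berrett, T.B. \& Samworth, R.J. (2021). USP: an independence test that improves on Pearson's chi-squared and the G-test. \emph{Proc. R. Soc. A} 477.

Blanchard, G. \& Fermanian, J.-B. (2021). Nonasymptotic one- and two-sample tests in high dimension with unknown covariance structure. arXiv:2109.01730.

Butucea, C., Ndaoud, M., Stepanova, N. \& Tsybakov, A.B. (2018). Variable selection with Hamming loss. \emph{Ann. Statist.} 46.

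Butucea, C. \& Stepanova, N. (2017). Adaptive variable selection in nonparametric sparse additive models. \emph{Electron. J. Stat.} 11.

Chhor, J. \& Carpentier, A. (2020). Sharp local minimax rates for goodness-of-fit testing in multivariate binomial and Poisson families and in multinomials. arXiv:2012.13766.

Fan, J. \& Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. \emph{J. R. Stat. Soc. B} 70.

Gao, Z. (2019). Phase transitions in genome-wide association studies and categorical variable screenings. arXiv:1910.05701.

Gin\'e, E., Lata{\l}a, R. \& Zinn, J. (2000). Exponential and moment inequalities for $U$-statistics. In \emph{High Dimensional Probability II}. Birkh\"auser.

Grama, I. \& Haeusler, E. (2000). Large deviations for martingales via Cram\'er's method. \emph{Stochastic Process. Appl.} 85.

Gupta, S. \& Price, E. (2022). Sharp constants in uniformity testing via the Huber statistic. arXiv:2206.10722.

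Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58.

Houdr\'e, C. \& Reynaud-Bouret, P. (2003). Exponential inequalities, with constants, for $U$-statistics of order two. In \emph{Stochastic Inequalities and Applications}. Birkh\"auser.

Huang, D., Li, R. \& Wang, H. (2014). Feature screening for ultrahigh dimensional categorical data with applications. \emph{J. Bus. Econom. Statist.} 32.

Huang, D. \& Meyn, S. (2013). Generalized error exponents for small sample universal hypothesis testing. \emph{IEEE Trans. Inform. Theory} 59.

Ingster, Yu.I. \& Suslina, I.A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

Lyons, R. (2013). Distance covariance in metric spaces. \emph{Ann. Probab.} 41.

Sz\'ekely, G.J. \& Rizzo, M.L. (2014). Partial distance correlation with methods for dissimilarities. \emph{Ann. Statist.} 42.

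Sz\'ekely, G.J., Rizzo, M.L. \& Bakirov, N.K. (2007). Measuring and testing dependence by correlation of distances. \emph{Ann. Statist.} 35.

Tropp, J.A. (2015). An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.} 8.

Zhang, Q. (2019). Independence test for large sparse contingency tables based on distance correlation. \emph{Statist. Probab. Lett.} 148.

Zhang, Q. (2024). On the properties of distance covariance for categorical data: robustness, sure screening, and approximate null distributions. arXiv:2403.17882.

Zhang, Q. (2026). Categorical distance correlation under general encodings and its application to high-dimensional feature screening. arXiv:2601.13454.
\par\endgroup

\end{document}
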